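# An efficient approximation scheme for Steiner trees with minimum number of Steiner points and bounded edge-length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of connecting $n$ terminals in the Euclidean plane by a tree with bounded edge-length and as few Steiner points as possible. Lin and Xue gave a 5-approximation, and the best published ratio known to us is $1+\ln 4+\varepsilon$. We give a deterministic $(1+\varepsilon)$-approximation that runs in time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}n^{O(1)}$ on a real RAM. In that model, ratio $1+O((\log\log n)^3/\log n)$ is therefore attainable in polynomial time. We also show that, under the Exponential Time Hypothesis, no scheme in the Turing model runs in time $2^{O((1/\varepsilon)^{1-\delta})}n^{O(1)}$ for any $\delta>0$.

*Keywords:* Approximation schemes; Steiner trees; Relay placement; Planar graphs

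## 1. Introduction

Let $P$ be a set of $n$ terminals in the Euclidean plane and let $R>0$. In the *Steiner tree problem with minimum number of Steiner points and bounded edge-length* (STP-MSPBEL), one adds as few points as possible to $P$ so that the enlarged set has a spanning tree with no edge longer than $R$. The added points model amplifiers in optical networks and relays in wireless networks.

Two features separate this problem from the classical Steiner tree problem. An arbitrarily small displacement of a Steiner point can destroy feasibility. Also, short edges between terminals are free, so the optimum can be far smaller than both $n$ and the length of the tree.

Lin and Xue [17] introduced the problem and showed that subdividing a minimum spanning tree has ratio at most 5. The exact ratio of this heuristic is 4 [5,19]. Chen et al. [5] obtained ratio 3, Cheng et al. [6] a randomized ratio of 2.5, and Cohen and Nutov [7] ratio $1+\ln4+\varepsilon\approx2.39$. We know of no better published ratio. Exact algorithms appear in [3,22].

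Approximation schemes are known for related problems. Efrat et al. [9] treat the version in which terminals may not forward messages. Kisfaludi-Bak and Marx [14] give a $2^{O(\varepsilon^{-33})}n^{O(1)}$-time scheme for Steiner trees in a given unit disk graph. Their objective counts the terminals too, so their error can exceed our optimum.

In this paper, we give a $(1+\varepsilon)$-approximation for STP-MSPBEL with running time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}n^{O(1)}$. As in [3], which we use as a subroutine, we compute with exact real numbers. A long run of equally spaced Steiner points may be reported by its two ends. We also prove a conditional lower bound in the Turing model, with an exponent almost linear in $1/\varepsilon$.

Several ingredients come from earlier work:

- The shifting step is Baker's [2], in the dual form due to Klein [16].
- The strips in Lemma 7 are Klein's [15], and cutting them into bricks follows Borradaile, Klein and Mathieu [4]. The result is a discrete relative of a decomposition theorem of Jones [13].
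- Lemma 4 resembles the sparsification in [14].
- Lemma 8 uses a decay argument of John–Nirenberg type.

Section 2 proves the lower bound. Section 3 presents and analyzes the scheme, and Section 4 concludes.

## 2. A lower bound for STP-MSPBEL

We scale so that $R=1$. For a finite point set $Z$, let $U(Z)$ be the graph joining points of $Z$ at distance at most 1. A set $S$ is *feasible* if $P$ lies in one component of $U(P\cup S)$.

**Problem 1** (*Planar independent set*). Given a planar graph, find a largest independent set.

**Problem 2** (*STP-MSPBEL*). Given $P$, find a smallest feasible set.

Marx [20] proved that, under the Exponential Time Hypothesis (ETH), Problem 1 has no approximation scheme with running time $2^{O((1/\varepsilon)^{1-\delta})}n^{O(1)}$ for any $\delta>0$. Our reduction adapts the connected vertex cover construction of Garey and Johnson [11].

**Theorem 3.** *Under ETH, for no $\delta>0$ does Problem 2 have an approximation scheme running in time $2^{O((1/\varepsilon)^{1-\delta})}n^{O(1)}$ in the Turing model. This holds even for polynomially bounded integer coordinates.*

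**Proof.** Let $\Gamma$ be a plane graph on $\nu\ge2$ vertices. We may assume that it is connected. To *split* a vertex $v$, replace it by a path $v'xv''$ and divide its edges, in two consecutive groups, between $v'$ and $v''$.

A split raises the vertex cover number by exactly one. An old cover extends by using $v',v''$ in place of $v$, or by adding $x$ if it omits $v$. A new cover either contains at least two of $v',x,v''$, which we replace by $v$, or contains only $x$, which we drop.

With $O(\nu)$ splits we make all degrees at most 3 and then subdivide every edge twice. Call the result $\Gamma'$ and its order $\nu'$. Select both corners of each subdivision vertex and one corner of each other vertex. In each face, draw a tree of maximum degree 3 whose leaves are the selected corners of that face. Call these trees and the edges of $\Gamma'$, with the vertices of $\Gamma'$ removed, the *parts*.

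A set of vertices of $\Gamma'$ connects all parts if and only if it is a vertex cover. Necessity is clear. Conversely, a cover contains a subdivision vertex of every subdivided edge, so it connects all the face trees, and it attaches each edge of $\Gamma'$ to one of them.

The whole graph has maximum degree 4, so it can be drawn in polynomial time along the lines of a polynomial-size integer grid [21]. Scale the drawing by $10\nu'$. Let $P$ consist of its integer points other than the vertices of $\Gamma'$. The components of $U(P)$ are the parts, so every vertex cover is feasible.

Conversely, let $S$ be feasible. We find a cover of size at most $|S|$, and may assume $|S|\le\nu'$. The terminals adjacent to one component of $U(S)$ are within distance $\nu'+1$ of each other. If they belong to more than one part, then by the scaling all these parts end at a common vertex of $\Gamma'$. Replace the component by that vertex, and discard components adjacent to at most one part. This gives the cover.

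A $(1+\varepsilon)$-approximation thus yields an independent set of $\Gamma$ within $O(\varepsilon\nu)$ of the maximum. The maximum is at least $\nu/4$, so Marx's theorem applies. □

## 3. The approximation scheme

Let $N$ be the optimum and let $0<\varepsilon\le1/4$. We assume $N\ge1$ and find a feasible set of size $(1+O(\varepsilon))N$. All hidden constants are absolute. We will use the inequality
$$(\ln x)^j\le j!\,x\qquad(x\ge1).\tag{1}$$

Let $T_0$ be a Euclidean minimum spanning tree of $P$, of length $\ell$. Subdividing $T_0$ takes between $\ell-n$ and $\ell$ points, and at most $5N$ points [17].

If $\ell>6n/\varepsilon$, then $N\ge n/\varepsilon$. In this case Arora's derandomized scheme [1] finds a Steiner tree of length at most $(1+\varepsilon)(N+n)$ in time $n^{O(1)}(\log n)^{O(1/\varepsilon)}$. By (1), this is within our time bound. Subdividing that tree gives at most $(1+\varepsilon)(N+n)+n=(1+O(\varepsilon))N$ Steiner points.

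We may therefore assume $N\le\ell\le6n/\varepsilon$. Fig. 1 outlines the algorithm for this case.

| | |
|---|---|
| **Input:** | Terminals $P$ and an accuracy $\varepsilon$. |
| **Output:** | A feasible set. |
| Step 1. | Compute a finite set $Q$ of candidate points (Section 3.1). |
| Step 2. | Extend $T_0$ to a plane graph $H$ whose faces have no large shortcuts (Section 3.3). |
| Step 3. | Compute short lists of points at which partial solutions may meet (Section 3.4). |
| Step 4. | For each of $\lceil1/\varepsilon\rceil$ shifts, cut $H$ into slabs and solve each slab by dynamic programming (Sections 3.5 and 3.6). |
| Step 5. | Return the smallest feasible set found. |

Fig. 1. The approximation scheme.

### 3.1. Candidate points

Enclose $P$ in a square *box* of side $O(n/\varepsilon)$ with integer corners. Projection onto the box does not increase distances, so all points will be taken in it. *Grid points* are the points of $(\frac12\mathbb Z)^2$ in the box.

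A *link* is a segment of length at most 1. Its *pad* is the set of grid points within distance 2 of it. A pad has $O(1)$ points and is connected in $U$. It contains the grid point nearest to any point within distance 1 of the link.

Let $B$ be the union of $P$ and the edges of $T_0$ of length at most 1. Following [9], we call its components *blobs*. The other edges of $T_0$ can be cut into $O(N)$ links. A point at distance more than 1 from both ends of a link is at distance more than $\sqrt3/2$ from the link. Since $T_0$ has no crossings, distinct blobs are more than $\sqrt3/2$ apart.

A finite set $Z$ *serves* a set $C$ if one component of $U(P\cup Z)$ comes within distance 1 of every point of $C$ and contains the terminals of every blob meeting $C$. If served sets are joined to one another through links and through paths in $B$, then their serving sets and the pads of the links together serve the union.

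Let $d(x,y)$ be the least number of links and paths in $B$ in a chain from $x$ to $y$. Then $O(1+d(x,y))$ grid points connect a component serving $x$ to a given terminal or grid point $y$.

**Lemma 4.** *In time $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}n^{O(1)}$ one can compute a set $Q$ that contains all grid points and a feasible set of size $(1+O(\varepsilon))N$.*

**Proof.** We use [3, Theorem 1]: given $m$ points and an integer $j$, a tree spanning them with at most $j$ Steiner points and shortest possible longest edge can be found in time $j^{O(j)}m^{O(1)}$.

Take an optimal set $S^*$ and a minimum spanning tree of $P\cup S^*$. Its edges have length at most 1 and its degrees are at most 6. Delete $O(\varepsilon N)$ edges of the forest induced on $S^*$ so that every component has at most $7/\varepsilon$ vertices, and add the pads of the deleted edges.

Each component $C$ now only has to connect $O(1/\varepsilon)$ objects: its adjacent blobs, and one pad point for each deleted edge at $C$. These objects meet a disk of radius $O(1/\varepsilon)$ about a grid point. Such a disk meets $O(\varepsilon^{-2})$ blobs and grid points.

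Enumerate all such collections of objects and all $j\le7/\varepsilon$. Run the algorithm of [3] on the terminals and grid points of each collection. Whenever the longest edge is at most 1, put the Steiner points into $Q$. Each component $C$ can then be replaced by at most $|C|$ points of $Q$. □

Fix a smallest feasible set $S\subseteq Q$. It is used only in the analysis. A unit disk contains $O(1)$ points of $S$, since otherwise they could be replaced by fewer grid points.

### 3.2. A plane tree for the analysis

A solution may need edges that cross blobs. The next lemma replaces it by a plane tree containing $B$, in which each Steiner point is responsible for a small connected set.

**Lemma 5.** *There is a plane tree $T$ formed by $B$ and by links, called fragments, each lying on a segment between two points of $P\cup S$. There are also connected, possibly empty, sets $T_u\subseteq T$ for $u\in S$ such that:*

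(a) *every connected $C\subseteq T$ is served by $\{u:T_u\cap C\ne\emptyset\}$;*

(b) *a unit disk meets $O(1)$ fragments and $O(1)$ sets $T_u$;*

(c) *every vertex $u$ of $T$ outside $B$ belongs to $S$ and has degree at least 2, and if no fragment joins $u$ to $B$, then $T_u$ is the union of the fragments at $u$.*

**Proof.** The *diamond* of an edge $pq$ is the open rhombus with long diagonal $pq$ and angles of $60^\circ$ at $p$ and $q$. The edges of a Euclidean minimum spanning tree have disjoint diamonds [12]. We first prove the following.

(∗) Suppose that a link $zv$ meets an edge $pq$ of $B$, that $z$ is more than $\sqrt3/2$ from this edge, and that $|zp|,|zq|\ge|zv|$. Then $v$ is $p$, or $q$, or a point of the diamond of $pq$.

This is clear if $v\in pq$. Otherwise the line through $p$ and $q$ cuts a cap containing $v$ from the disk with center $z$ and radius $|zv|$. The base of the cap lies in $pq$, so it is more than $|zv|\cos30^\circ$ from $z$. The arc of the cap therefore meets the base at angles below $30^\circ$, which gives (∗).

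Run Kruskal's algorithm on $P\cup S$ starting from the forest $B$, and let $E$ be the set of edges added. They have length at most 1, and each has an end in $S$. They would also be accepted when starting from the empty forest, so they do not cross and have degrees at most 6. Moreover:

(∗∗) If $uv\in E$, then $u$ and $v$ are not both closer than $|uv|$ to terminals of one blob.

Cut the edges of $E$ at their intersections with $B$. The resulting segments outside $B$ are the possible fragments.

Call $u\in S$ *tied* to an edge $pq$ of $B$ if it lies in the diamond of $pq$ and some edge of $E$ at $u$ meets $pq$. A point is tied to at most one edge. For each tied $u\notin B$, choose one fragment from $u$ to that edge. These fragments and $B$ form a forest. Extend it by further fragments to a spanning tree, and repeatedly delete leaves outside $B$. This is $T$.

We assign *supporters* to each fragment $xy$ of $T$. Let it lie on $uv\in E$, in the order $u,x,y,v$.

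1. If $x,y\notin B$, the supporters are $u$ and $v$.
2. Suppose $x=u\notin B$ and $y\in B$, or symmetrically. If $u$ is within distance 1 of a terminal in the blob of $y$, the only supporter is $u$. Otherwise (∗) with $z=u$ shows that $v$ is tied to the edge through $y$, and the supporters are $u$ and $v$.
3. Suppose $x,y\in B$. They lie in different blobs, so $|xy|>\sqrt3/2$. If $y$ is a terminal, then $y=v$. Otherwise let $pq$ be the edge through $y$. The point $v$ is within $3/2-\sqrt3/2<|uv|$ of $p$ or $q$. By (∗∗), $|up|,|uq|\ge|uv|$, and hence $|xp|,|xq|\ge|xv|$. By (∗) with $z=x$, the point $v$ is $p$, or $q$, or tied to $pq$. The same argument applies to $u$. The supporters are the points of $\{u,v\}\cap S$.

In each case the supporters serve the fragment. Let $T_u$ be the union of the fragments supported by $u$ and the edge to which $u$ is tied, if any. Each of these fragments ends at $u$ or on that edge. If a tied $u\notin B$ remains in $T$, so does its chosen fragment. Hence $T_u$ is connected, and (c) holds.

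Fragments that meet share a supporter or a blob, which gives (a). Each edge of $E$ contributes at most three fragments to $T$, and $T_u$ lies within distance 1 of $u$. This gives (b). □

Let $M$ be the plane graph obtained by drawing all segments between points of $P\cup Q$ and making every crossing a vertex. It contains $T_0$ and $T$.

We make $M$ subcubic. Replace each vertex by a path of edges of length zero, and attach the incident edges to distinct inner vertices of that path in their cyclic order. At a terminal, the whole path belongs to $B$. Elsewhere, each of $B$, $T_0$ and $T$ uses the shortest subpath joining its own edges. The sets $T_u$ are replaced by their preimages in $T$. From now on, incidences and faces refer to this drawing on the sphere. Distances and serving refer to the original positions.

The *size* $\|\gamma\|\ge1$ of a path $\gamma$ is the least number of links into which it can be cut. Removing loops from a walk does not increase its size. Paths of least size in a subgraph of $M$ are found by a shortest path computation over its straight subpaths. A *unit* is a link or a walk in $B$.

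**Lemma 6.** (a) *Let $\Omega$ be an open region disjoint from $B$ whose boundary is a connected union of $t$ units. Then $T\cap\Omega$ consists of $O(t)$ branch-free paths of total size $O(t)$.*

(b) *Let $y$ lie on the path of $T$ from $z$ to $z'$. If no terminal is within distance $r$ of $y$, and the subpath from $y$ to $z$ has size at least $r$, then $r=O(1+d(z,z'))$.*

**Proof.** Both parts use an exchange argument. Suppose we delete a part of $T\setminus B$ and reconnect the blobs with $t$ links. By Lemma 5(a), we may drop every $u$ whose set $T_u$ was entirely deleted, provided we add $t$ pads. Since $S$ is smallest, only $O(t)$ points are dropped.

(a) A link meets $O(1)$ fragments and blobs. So $O(t)$ components of $T\cap(B\cup\partial\Omega)$ meet $\partial\Omega$. Contract each of them. The part of $T$ in $\Omega$ becomes a forest whose leaves are among these $O(t)$ vertices, so it consists of $O(t)$ branch-free paths. On each path, all but $O(1)$ of the vertices $u\in S$ satisfy $T_u\subseteq\Omega$, by Lemma 5(c). Exchanging $T\cap\Omega$ for $\partial\Omega$ shows that there are $O(t)$ such vertices in all.

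(b) Assume that $r$ is large. Apply (a) to the square of side $r$ centered at $y$, intersected with the box. It meets $O(r)$ fragments. Some circle about $y$ of radius between $r/4$ and $r/2$ therefore meets $T$ in $O(1)$ points. Inside this circle $T$ has no leaves, and hence $O(1)$ branch points.

The first $\lfloor r/4\rfloor-1$ fragments from $y$ towards $z$ stay inside the circle, so they include $\Omega(r)$ consecutive vertices of degree 2. Exchange that stretch for a chain from $z$ to $z'$. □

### 3.3. Faces without large shortcuts

Let $F$ be a face of a connected graph $H$ with $T_0\subseteq H\subseteq M$. We regard $F$ as a disk bounded by its boundary walk, and we keep this walk divided into $|F|$ units. For an arc $\alpha$ of the walk, $|\alpha|$ is the number of units or parts of units in it.

A *chord* of $F$ is a path of $M$ whose ends are on $H$ and whose interior is in $F$. When we insert a chord $\kappa$, we split the units at its ends and cut each of its two sides into $\|\kappa\|$ links. Its ends then have degree 3, so no later chord ends there.

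**Lemma 7.** *In time polynomial in the size of $M$ one can construct $H$ such that $\sum_F|F|=O(N)$, and the ends of every chord $\gamma$ of a face are joined by a boundary arc of $O(\|\gamma\|)$ units.*

**Proof.** Start with $T_0$, whose only face has $O(N)$ units. Call an arc $\alpha$ of the current face *bad* if a chord of size less than $|\alpha|/10$ joins its ends. Choose a minimal bad arc $\alpha$ and insert a chord $\kappa$ of least size between its ends. Set aside the *strip* bounded by $\alpha$ and $\kappa$, and continue in the other face.

The current face loses at least $|\alpha|-\|\kappa\|-2\ge0.7|\alpha|$ units. So the strips have $O(N)$ units in total. The last face has no bad arc and needs no further work.

Consider one strip, and number the links of $\kappa$ consecutively. The choices of $\alpha$ and $\kappa$ give two facts about a walk of size $s$ whose interior lies in the open strip or in the interior of $\kappa$.

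(i) If it joins two inner points of $\alpha$, the subarc between them has at most $10s$ units.

(ii) If it joins links $p$ and $p'$ of $\kappa$, then $|p-p'|\le s+1$.

A *rung* $r$ is a chord of the strip from $\kappa$ to $\alpha$. Its position $p(r)$ is the number of the first link of $\kappa$ containing its end. Call $r$ *stable* if every rung $r'$ satisfies
$$\|r'\|\ge\|r\|-|p(r)-p(r')|/2.$$
Go through the stable rungs of size at most $|\alpha|$ in order of size, considering one per position. Insert $r$ if every rung $r'$ already inserted satisfies
$$|p(r)-p(r')|\ge2(\|r\|+\|r'\|).\tag{2}$$
Call the inserted rungs *walls*. By (ii) they are disjoint, and by (2) their total size is at most $|\alpha|$. They cut the strip into bricks. Let $\gamma$ be a chord of size $s$ in a brick.

*Both ends on $\alpha$, on $\kappa$, or on one wall.* Use (i), (ii), or the fact that a stable rung has least size for its position.

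*From a wall $r$ to $\alpha$.* Suppose $\gamma$ starts in the $t$-th link of $r$, counted from $\alpha$. Following $r$ from $\kappa$ and then $\gamma$ gives a rung at the same position, of size at most $\|r\|-t+1+s$. So $t\le s+1$. By (i), the arc around the corner has $O(s)$ units.

*From a wall $r$ to $\kappa$.* Count $t$ from $\kappa$ instead. We obtain a rung of size at most $\|r\|-t+1+s$. By (ii), its position differs from $p(r)$ by at most $t+s+1$. Stability gives $t\le3s+3$, and again the arc has $O(s)$ units.

*Between two walls $r,r'$.* By (ii) and (2), $|p(r)-p(r')|\le2s+2$. By (2) and (i), the whole brick has $O(s)$ units.

*From $\kappa$ to $\alpha$.* The brick has $O(|\alpha|)$ units, so assume $s\le|\alpha|$. A rung $r^*$ minimizing $\|r^*\|+|p(r^*)-p(\gamma)|/2$ is stable, and the minimum is at most $s$. By the greedy rule, there is a wall of size at most $s$ whose position is within $6s$ of $p(\gamma)$. The wall of our brick on that side is at least as close, and by (2) it has size at most $3s$. By (i), the arc through this wall has $O(s)$ units. □

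### 3.4. The tree inside a face

For a face $F$ of $H$, let $T_F$ be the closure of $T\cap F$ in the disk $F$. This is a forest whose leaves are on the boundary. We take its maximal branch-free paths as edges, with their sizes as weights. By Lemma 6(a), the total weight is $O(|F|)$. The components of $F\setminus T_F$ are *cells*, and two cells are adjacent if they share an edge of $T_F$.

To *buy* a link means to add it to the solution under analysis, at the price of its pad.

**Lemma 8.** *One can delete edges of $T_F$ of total weight $O(\varepsilon|F|)$ and buy $O(\varepsilon|F|)$ links among the units of $F$ so that the network stays connected, no leaf appears inside $F$, and the adjacency graph of the cells has diameter at most $h=O(\log(1/\varepsilon))$.*

**Proof.** Mark a point in each unit. Extend $T_F$ by auxiliary curves to a tree in the disk containing the marks. Choose a point $v$ of this tree such that each branch at $v$ contains at most half of the marks. The cells whose closures contain $v$ are pairwise adjacent. Define the *depth* of a cell as its distance from them in the adjacency graph.

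For $j\ge1$, consider a connected component of the cells of depth at least $j$, and let $\Omega$ be the region it forms. The remaining cells are connected too. By planar duality, $\Omega$ is bounded by a single chord $\gamma\subseteq T_F$ and an arc $\alpha$.

The chord avoids $v$ and separates it from $\alpha$. All marks on $\alpha$ therefore lie in the branch containing $\gamma$. So $\alpha$ has at most two more units than the opposite arc, and Lemma 7 gives $|\alpha|=O(\|\gamma\|)$. By Lemma 6(a), the edges inside $\Omega$ have weight $O(\|\gamma\|)$.

Let $\lambda_j$ be the weight of the edges between depths $j-1$ and $j$. Summing over the regions gives $\sum_{i>j}\lambda_i=O(\lambda_j)$. The sums $\sum_{i\ge j}\lambda_i$ thus decrease geometrically from $O(|F|)$. Hence $\lambda_j\le\varepsilon|F|$ for some $j=O(\log(1/\varepsilon))$.

For this $j$, delete the edges inside each region and buy the links that meet its arc. The boundary of the region is then in the network, so connectivity is preserved. Each region becomes a single cell of depth $j$. □

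Apply Lemma 8 in every face, and let $T^-$ be what remains of $T$. From now on, cells and the forests $T_F$ refer to $T^-$. The *perimeter* $\|g\|$ of a cell is the weight of its edges plus $\sum|\alpha|$ over its boundary arcs. The perimeters sum to $O(N)$.

Give each unit a *marker*: a terminal of its blob or a point of its pad. Let $\rho=\Theta(h^2/\varepsilon)$ be an integer, with a sufficiently large constant. The next lemma locates the vertices of $T_F$ approximately, without knowledge of $T$.

**Lemma 9.** *For each unit $a$ of $F$ and each integer $\tau\ge1$, one can compute in time polynomial in the size of $M$ a list $L(a,\tau)$ of $O(\rho^4)$ terminals and grid points with the following property. Let $g$ be a cell with $\|g\|\le\rho\tau$, and let $y$ be a vertex of $T_F$ on its boundary. Then there is a point $z$ with $d(y,z)=O(\tau)$ that belongs to $L(a,\tau)$ for every $a$ such that all units touched by $g$ are within $\rho\tau$ units of $a$.*

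**Proof.** Divide the boundary of $F$, independently of $a$, into *blocks* of $\tau$ consecutive units. One block may be shorter. Choose a marker in each block.

For each pair $I,J$ of disjoint blocks, greedily find a maximal family of disjoint chords of size at most $\rho\tau$ from $I$ to $J$. These chords are linearly ordered. If there are any, call the first and last $\kappa'$ and $\kappa''$. Choose $O(\rho^2)$ grid points that come within distance $\tau$ of every point of the box within distance $c\rho\tau$ of $\kappa'\cup\kappa''$. Here $c$ is a large constant.

The list $L(a,\tau)$ contains the points chosen for all blocks, and all pairs of blocks, within $c\rho\tau$ units of $a$. There are $O(\rho)$ such blocks.

Let $c_1$ be a large integer constant, fixed before $c$. Suppose first that a path of $M$ of size at most $c_1\tau$ leads from $y$ to $H$, and stop it at its first point on $H$. A path along the boundary of $g$ also leads from $y$ to $H$. By Lemma 7, the two paths end within $O((\rho+c_1)\tau)$ units of each other. Take for $z$ the marker of the block where the first path ends.

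Suppose now that there is no such path. Then $y$ is a branch point located at a point of $S$. Since $M$ contains the segments from that point to all terminals, no terminal is within distance $c_1\tau$ of $y$. By Lemma 6(b), two paths of $T$ that leave $y$ by different edges cannot end in the same block or in adjacent blocks.

The boundary of $g$ contains a chord $\gamma$ through $y$, of size at most $\rho\tau$. Its ends therefore lie in disjoint blocks $I,J$, and by maximality it meets a chord of their family. If it meets $\kappa'$ or $\kappa''$, then $y$ is within distance $\rho\tau$ of that chord.

Otherwise $y$ lies in the region between $\kappa'$ and $\kappa''$, whose boundary has $O(\rho\tau)$ units. Follow three branches of $T$ from $y$ to that boundary. At most one ends on $I$ and at most one on $J$, so one reaches $\kappa'\cup\kappa''$. By Lemma 6(a), it has size $O(\rho\tau)$.

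In both cases, a grid point chosen for $I,J$ is within distance $\tau$ of $y$. □

Let $L(a)$ consist of the marker of $a$ and the lists $L(a,\tau)$ for all powers of two $\tau=O(n/\varepsilon)$. Then $|L(a)|=O(\rho^4\log(n/\varepsilon))$.

### 3.5. Slabs and their decomposition

**The graphs $K$ and $G$.** In $H$, repeatedly delete leaves that are not ends of units. Then suppress the vertices of degree 2 that are not ends of units. Call the resulting subcubic graph $K$ and its vertices *nodes*. There are $O(N)$ nodes, and every blob contains one.

Obtain $G$ in the same way from $H\cup T^-$, keeping the leaves of the forests $T_F$ as vertices too. The graph $G$ is subcubic, has $O(N)$ edges, and contains a subdivision of $K$. Its faces are the cells. An edge of $G$ is either an edge of some $T_F$, which we call *inner*, or lies on $H$ with each side in a single unit. The algorithm knows $K$ but not $G$.

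Call the components of $T_u\cap T^-\cap G$ the *territories* of $u$. By Lemmas 5(b) and 8, there are at most $|S|+O(\varepsilon N)$ territories in all.

**Slabs.** The *level* of a face of $K$ is its distance in the dual graph from a fixed face $F_0$. Let $k=\lceil1/\varepsilon\rceil$ and choose a shift $i\in\{1,\dots,k\}$. For each $t\in\{i,i+k,\dots\}$, consider the dual components of the faces of level at least $t$. The complement of each component is also connected in the dual, so the component is bounded by a cycle.

These *slab cycles* are disjoint, since $K$ is subcubic. They cut the sphere into closed regions called *slabs*, each containing faces of at most $k$ levels. A slab may have holes, and it has an exterior unless it contains $F_0$.

An edge of $G$ lies on a slab cycle for at most one shift. For the analysis, fix a shift for which the cycles contain $O(\varepsilon N)$ edges of $G$, and $O(\varepsilon N)$ territories lie inside those edges. Buy all cycle edges outside $B$.

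Call a node *required* if it lies in $B$, or on a slab cycle that has nodes of $B$ on both closed sides. Its *representative* is a terminal of its blob if it lies in $B$, and a nearest grid point otherwise. The task in a slab is to connect the representatives of its required nodes. The union of solutions for all slabs is feasible: between the slabs of two nodes in $B$ there is a chain of slabs in which neighbors share a required node.

Let $W\subseteq G$ consist of the edges in $T^-$ or in bought links. By Lemma 8, $W$ connects all nodes in $B$, and it contains all slab cycles. So the required nodes of a slab $\Sigma$ lie in one component $W_\Sigma$ of $W\cap\Sigma$. We ignore slabs without required nodes.

We have bought $O(\varepsilon N)$ links. Each meets $T$ in $O(1)$ connected sets, and two of them can part only at an end of one. So $W$ is a forest together with $O(\varepsilon N)$ branch-free paths. It therefore contains a forest that omits only $O(\varepsilon N)$ of its edges. Call the edges of this forest *firm*.

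**Spanning trees.** Let $K_\Sigma$ and $G_\Sigma$ be the parts of $K$ and $G$ in $\Sigma$. Both are connected, and the holes and the exterior count among their faces.

Build a spanning tree of the dual of $K_\Sigma$, rooted at the exterior or at $F_0$. Each other face in $\Sigma$ chooses an edge leading to a lower level, and each hole chooses any edge of its cycle. On each chosen edge, fix a point interior to an edge of $M$ and call it a *gate*. The edges without gates form a spanning tree $Y_K$ of $K_\Sigma$, which the algorithm knows.

In each face of $H$ in $\Sigma$, take a breadth-first tree of the cells, rooted at the cell at its gate (at any cell in $F_0$). Joining these trees and the holes through the gates gives a spanning tree of the dual of $G_\Sigma$, of depth $O(kh)$. The edges it does not cross form a spanning tree $Y$ of $G_\Sigma$, and $Y$ contains a subdivision of $Y_K$.

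For $e\in Y$, every other edge joining the two components of $Y-e$ is crossed by one of the two dual paths from the sides of $e$ to the root. This cut therefore has at most $w$ edges, for an integer
$$w=\Theta(\varepsilon^{-1}\log(1/\varepsilon)).$$

**Lemma 10.** *The vertex set of each $G_\Sigma$ can be split recursively in two, down to sets of size $O(w)$, so that:*

(a) *each set $Z$ that occurs either spans a subtree of $Y$ that is left by at most three edges of $Y$, or is contained in such a subtree with at most $w^2$ vertices;*

(b) *fewer than $b=O(w\log w)$ edges of $G_\Sigma$ leave each $Z$;*

(c) *over all slabs, $O(\varepsilon N)$ edges of $W$ are cut.*

**Proof.** We use a tree partition of the kind in [10]. A subcubic tree with $m$ vertices can be cut at $O(m/\lambda)$ edges into subtrees that have at most $\lambda$ vertices and at most three incident cut edges each. To see this, root it at a leaf and repeatedly cut off a lowest subtree with more than $(\lambda-1)/2$ vertices. Then, while a subtree has four or more incident cut edges, cut an edge with at least two of them on each side. A subtree with $j\ge4$ incident cut edges causes at most $j-3$ further cuts.

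Apply this to $Y$ with $\lambda=w^2$, and call the subtrees *chunks*. Root the tree of chunks, and join each chunk to the subtrees of its children one at a time. This forms the upper part of the recursion. Each of its sets is left by at most three edges of $Y$, and hence by at most $3w$ edges. It cuts $O(|V(G_\Sigma)|/w)$ edges in total.

Now let $Z$ be a subset of a chunk with $m$ vertices, where $m/w$ exceeds a large constant. If no component of $G_\Sigma[Z]$ has more than $m/2$ vertices, split off a union of components with between $m/4$ and $m/2$ vertices.

Otherwise, take a spanning tree of the largest component that contains all its firm edges. Partition this tree with $\lambda=\lceil w^2/m\rceil$ and contract the subtrees. The result is a planar graph on $O(m^2/w^2)$ vertices, which we weight by the orders of the subtrees.

A weighted planar graph on $p$ vertices has $O(\sqrt p)$ vertices whose removal leaves two nonadjacent sides, each with at most two thirds of the weight [18]. Here the separator consists of $O(m/w)$ subtrees, with $O(w)$ vertices in total. Split off the heavier side, which has between $m/5$ and $2m/3$ vertices. Every edge cut ends in the separator, so $O(w)$ edges are cut. Only $O(m/w)$ of them are firm, since at most three firm edges leave each subtree.

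The recursion within a chunk has depth $O(\log w)$, which gives (b). Altogether it cuts $O(N\log w/w)=O(\varepsilon N)$ firm edges. Since $W$ has only $O(\varepsilon N)$ other edges, (c) follows. □

**Anchors.** For each cut edge $e$ of $W_\Sigma$, fix an end $y_e$. We choose an *anchor* $z_e$, a terminal or grid point at which the two sides of the cut will meet. If $e$ lies on $H$, let $z_e$ be the marker of a unit that contains $e$ and belongs to a face in $\Sigma$.

For a cell $g$, let $s(g)$ be the largest perimeter among $g$ and its descendants in the same face. Let $\tau(g)$ be the least power of two that is at least $\max\{1,\varepsilon s(g)/h\}$. For an inner edge $e$, let $g(e)$ be an incident cell with the smaller value of $s$. If $e$ is cut, let $z_e$ be the point that Lemma 9 gives for $y_e$, $g(e)$ and $\tau(g(e))$.

**Lemma 11.** *The sum of $1+d(y_e,z_e)$ over all cut edges of the graphs $W_\Sigma$ is $O(\varepsilon N)$. If such an edge $e$ is inner, and $g(e)$ or one of its descendants in the same face touches the unit $a$, then $z_e\in L(a)$.*

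**Proof.** A cell has at most $h$ proper ancestors in its face, so $\sum_gs(g)=O(hN)$.

Within a face, the adjacency graph of the cells is planar and simple. Indeed, a loop or a double edge would enclose a subforest with all degrees 3 and at most two leaving edges, which is impossible. A simple planar graph has an orientation with outdegrees at most 3. Hence the sum of $s(g(e))$ over all inner edges is at most $3\sum_gs(g)=O(hN)$.

For inner edges, $d(y_e,z_e)=O(1+\varepsilon s(g(e))/h)$. For the others, $d(y_e,z_e)=O(1)$. The first claim now follows from Lemma 10(c).

For the second claim, put $g=g(e)$. The boundaries of the cells from the descendant up to $g$ form a connected set. So $a$ is joined to every unit touched by $g$ through arcs and chords with $O(hs(g))$ units and links in total. By Lemma 7 and the choice of $\rho$, all these units are within $O(hs(g))\le\rho\tau(g)$ units of $a$. Lemma 9 applies. □

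### 3.6. The dynamic program

Fix a slab $\Sigma$ and a required node $x_0$ in it, with representative $z_0$.

A *state* is a triple $(X,A,\pi)$. Here $X$ is a set of required nodes, $A$ is a set of at most $b$ terminals and grid points, and $\pi$ is a partition of $A$. A set $D\subseteq Q$ *realizes* the state if each class of $\pi$ lies in one component of $U(P\cup D)$, and the representative of each node of $X$ is connected in that graph to a point of $A$.

Each set $Z$ of Lemma 10 defines a state. A component of $W_\Sigma[Z]$ *carries* the anchors of the edges of $W_\Sigma$ that leave it, and also carries $z_0$ if it contains $x_0$. Since $W_\Sigma$ is connected, every component carries a point. Let $X$ be the required nodes in $Z$, and let $A$ be the set of points carried. Let $\pi$ be the finest partition that keeps together the points carried by each component.

**Lemma 12.** *Without knowing $T$, one can list a family of states containing the state of every $Z$, in time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}n^{O(1)}$.*

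**Proof.** Let $Z^\circ\supseteq Z$ be the vertex set of the subtree in Lemma 10(a), and let $V^\circ$ be its set of nodes. Then $V^\circ$ is empty or is a component of $Y_K$ minus at most three edges. There are $N^{O(1)}$ choices for it.

If $Z\ne Z^\circ$, then $|V^\circ|\le w^2$. The nodes of $Z$ form a subset of $V^\circ$ that is left by at most $b$ edges of $K_\Sigma$. Since $K_\Sigma$ is connected, these edges determine the subset up to complement. So there are at most $2(3w^2+1)^b$ choices for $X$.

It remains to find the anchors. For each edge of $Y$ leaving $Z^\circ$, choose two units. If the edge lies on $H$, take the units on its two sides. If it is inner, take a unit touched by each of its two cells. There are $N^{O(1)}$ possibilities for these at most six units. Call the following $O(w^2)$ units *sites*:

- the chosen units;
- the two units at each gate on the dual paths of $K_\Sigma$ from the faces of the chosen units to the root;
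- if $|V^\circ|\le w^2$, all units with an end in $V^\circ$.

We claim that the anchor of each edge $e$ of $W_\Sigma$ leaving $Z$ lies in $L(a)$ for some site $a$.

Every edge leaving $Z^\circ$ is one of the at most three edges of $Y$, or is crossed by a dual path from one of their sides to the root. If it lies on $H$, both its units are therefore sites. Each cell of $\Sigma$ incident with it lies on one of those paths. Within the face of that cell, the path begins at a cell touching a chosen unit or a gate. So the cell, or a descendant in the same face, touches a site. With Lemma 11, this proves the claim when $e$ leaves $Z^\circ$.

Otherwise $e$ has both ends in $Z^\circ$, and $|V^\circ|\le w^2$. Consider any unit of a face in $\Sigma$ that contains an edge with both ends in $Z^\circ$. Following this unit, we reach either an end of it in $V^\circ$ or an edge leaving $Z^\circ$. So the unit is a site. This settles the case where $e$ lies on $H$.

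If $e$ is inner, then either some boundary edge of $g(e)$ leaves $Z^\circ$, or the whole boundary lies in $Z^\circ$. The first case was treated above. In the second, $g(e)$ has a boundary edge on $H$ and so touches a site. Lemma 11 completes the proof of the claim.

Thus $A$ is drawn from a known set of $O(w^2\rho^4\log(n/\varepsilon))$ points, including $z_0$. There are at most $b^b$ partitions of $A$. Since $b=O(\varepsilon^{-1}\log^2(1/\varepsilon))$, the bound follows from (1). □

The dynamic program stores the smallest realization found so far for each listed state.

It starts with the states that have $|X|=O(w)$. For every assignment of $X$ to the classes of $\pi$, it connects each class and its assigned representatives by a cheapest tree in $U(P\cup Q)$. Here terminals cost 0 and other vertices cost 1. The Dreyfus–Wagner recurrence [8], with costs on vertices, finds such a tree for $j$ given vertices in time $3^j|P\cup Q|^{O(1)}$. So each state takes time $b^{O(b)}|P\cup Q|^{O(1)}$.

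The program then merges states. Given $(X_1,A_1,\pi_1)$ and $(X_2,A_2,\pi_2)$, let $\pi'$ be the partition of $A_1\cup A_2$ generated by $\pi_1$ and $\pi_2$. The union of their realizations realizes $(X,A,\pi)$ whenever:

- $X\subseteq X_1\cup X_2$;
- each class of $\pi$ lies in a class of $\pi'$;
- each class of $\pi'$ meets $A$.

We apply this rule to all triples of listed states for $O(n/\varepsilon)$ rounds. The answer for the slab is the realization of the state in which $X$ contains all required nodes and $A=\{z_0\}$. A shift for which some slab has no answer is discarded.

**Lemma 13.** *For the shift fixed in Section 3.5, every slab has an answer, and the answers have total size at most $|S|+O(\varepsilon N)$.*

**Proof.** Suppose Lemma 10 splits $Z$ into $Z_1$ and $Z_2$. An edge of $W_\Sigma$ between them has the same anchor on both sides, and every component of $W_\Sigma[Z]$ carries a point. So the three states satisfy the merging rule. By induction, it suffices to bound the total size of the initial realizations for the sets $Z$ that are not split.

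Call the components of $W_\Sigma[Z]$ for these sets *pieces*. Append each cut edge $e$ to the piece containing its end other than $y_e$, so that $y_e$ lies in both pieces. Regard each bought link as a further territory. A territory of $u$ *owns* $u$, and a bought link owns its pad.

By Lemma 5(a), each piece is served by the points owned by the territories that meet it. We connect these points to the points the piece carries and to its representatives outside $P$. This takes $O(\varepsilon N)$ grid points over all pieces, by Lemma 11 and because the slab cycles have $O(\varepsilon N)$ nodes. The initial realizations are no larger in total than the sets so constructed.

It remains to count incidences between territories and pieces. Mark the ends of all cut edges of the graphs $W_\Sigma$ and all vertices on slab cycles. There are $O(\varepsilon N)$ marked vertices, and each lies in $O(1)$ territories and $O(1)$ pieces.

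Two edges of $W$ that meet at an unmarked vertex belong to the same piece or to none. Since $G$ is subcubic and territories are connected, a territory with $j$ marked vertices meets at most $1+O(j)$ pieces. The exception is a territory inside a cycle edge, which may meet two pieces. There are $O(\varepsilon N)$ of these.

At most $|S|+O(\varepsilon N)$ territories own one point each, and $O(\varepsilon N)$ territories own a pad. The total is therefore $|S|+O(\varepsilon N)$. □

By Lemma 4, $|S|\le(1+O(\varepsilon))N$. After Step 1, all work is polynomial in $|P\cup Q|$, $b^b$ and the bound of Lemma 12. Dividing $\varepsilon$ by a constant gives our main result.

**Theorem 14.** *For every $0<\varepsilon\le1/4$, STP-MSPBEL in the Euclidean plane has a deterministic algorithm with performance ratio at most $1+\varepsilon$ and running time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}n^{O(1)}$ on a real RAM, where runs of equally spaced Steiner points may be reported by their ends.*

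For large $n$, the choice $\varepsilon=(\log\log n)^3/\log n$ makes this bound polynomial.

**Corollary 15.** *In the same model, STP-MSPBEL in the Euclidean plane can be approximated within $1+O((\log\log n)^3/\log n)$ in polynomial time.*

## 4. Conclusions

We have given an efficient approximation scheme for STP-MSPBEL in the Euclidean plane whose exponent is linear in $1/\varepsilon$ up to logarithmic factors. Under ETH, no scheme in the Turing model has a smaller power of $1/\varepsilon$ in the exponent. Two questions remain. One is whether the factor $\log^3(1/\varepsilon)$ can be removed. The other is the bit complexity of the scheme, which depends on the algebraic numbers produced in Lemma 4 and which we have not analyzed.
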